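\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Qo}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{frontmatter}

\title{Disjunctive Convex Hulls in Fixed Dimension\\ with Sublinearly Many Additional Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\D\subset\R^{d+n}$ be the convex hull of a disjunction of $n+1$ polytopes in $\R^d$, with its $n$ indicator variables. Fix $d\ge3$ and a bound $t$ on the number of edge directions of each polytope. Then $\D$ can have $\Omega(n^{d-1})$ facets, whereas Balas's formulation has $O(n)$ inequalities and $nd$ additional variables. We show that most of these variables can be avoided. For every $\varepsilon>0$, $\D$ has an exact formulation with $O(n^{1+\varepsilon})$ inequalities and $O(n^{1-\gamma})$ additional variables, where $\gamma=1/(t(d-1))$ does not depend on $\varepsilon$. For zonotopes, and for generalized cross polytopes trimmed by arbitrary axis-parallel boxes, we obtain $\gamma=1/(d-1)$. For these two classes, $m$ additional variables and $O(n^{1+\varepsilon}+n^{d-1}/m^{d-1-\varepsilon})$ inequalities suffice, for every $m\ge1$. We also prove lower bounds that hold for all linear formulations and for suitably rotated copies of any polytope of positive dimension. They show that, for zonotopes, the exponent $1-1/(d-1)$ is optimal for every $d\geq 3$, and that the entire trade-off is optimal, up to $\varepsilon$, for $d=3$.
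\end{abstract}

\begin{keyword}
mixed-integer optimization \sep disjunction \sep extended formulation \sep generalized cross polytope \sep zonotope \sep simplicial partition
\end{keyword}
\end{frontmatter}

\section{Introduction}

Qu and Lee \cite{QL1,QL2,QL3} have studied the convex hull $\D$ of a disjunction of $n+1$ polytopes in $\R^d$ in its natural space, which consists of the point $x\in\R^d$ and the indicator vector $z\in\R^n$. For generalized cross polytopes, they found all of the facets in \cite{QL3}. When $d$ is fixed and the data are generic, the number of facets has order $n^{d-1}$. The standard alternative, Balas's formulation \cite{Balas}, has only $O(n)$ inequalities, but it adds a copy of $x$ for every term.

Are these copies the necessary price of a short description? For two polytopes in growing dimension, Conforti, Di Summa and Faenza \cite{CDF} proved that they are, in the worst case and up to a constant factor. Our goal is to answer the question for disjunctions with many simple terms in a fixed dimension $d\ge3$. Here the answer is no. With nearly as few inequalities as Balas uses, the number of additional variables can be divided by a fixed power of $n$. For zonotopes, we determine the best possible power.

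\medskip
\noindent{\bf Definitions and notation.}
We write $[d]:=\{1,\ldots,d\}$ and $N_0:=\{0,1,\ldots,n\}$. Throughout, $d\geq3$, $n\ge1$, and all polytopes are nonempty. Given polytopes $\Po_k\subset\R^d$, for $k\in N_0$, we let
\[
\D:=\conv\bigcup_{k\in N_0}\bigl(\Po_k\times\{\mathbf e_k\}\bigr)\subset\R^{d+n},
\]
where $\mathbf e_0:=0$ and the other $\mathbf e_k$ are the standard unit vectors. With the abbreviation $z_0:=1-z_1-\cdots-z_n$, convexity of the $\Po_k$ gives
\begin{equation}\label{eq:cayley}
\D=\Bigl\{(x,z):\ z_k\ge0\text{ for }k\in N_0,\ \ x\in\textstyle\sum_{k\in N_0}z_k\Po_k\Bigr\}.
\end{equation}

A \emph{formulation} of a polyhedron with $m$ \emph{additional variables} is a system of linear equations and inequalities, in the original variables and $m$ others, whose solution set projects onto the polyhedron. We count its inequalities, because it never needs more equations than it has variables.

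A \emph{zonotope} is a Minkowski sum of segments, called its \emph{generators}; a point counts as a segment. A \emph{trimmed cross polytope} is a nonempty set
\[
\Bigl\{x\in\R^d:\ \textstyle\sum_{i\in[d]}\bm a_i|x_i-o_i|\le1,\ \ l\le x\le u\Bigr\},
\]
with $\bm a\in\R^d_{++}$ and $o,l,u\in\R^d$. When the box is redundant, this is a translate of a \emph{generalized cross polytope} in the sense of \cite{QL2}. The class also contains the trimmed polytopes used in the experiments of \cite{QL3}, to which the description given there does not apply.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$ and on any other parameter that is declared fixed. They never depend on $n$, on $m$, or on the coordinates of the polytopes.

\medskip
\noindent{\bf Organization and contributions.}
In \S\ref{sec:prior}, we recall the two known descriptions and the sources of our tools.

In \S\ref{sec:construction}, we construct a formulation in which each additional variable serves many parts of the disjunction (Theorem~\ref{thm:main}). It applies to any family of polytopes with a certain partition property.

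In \S\ref{sec:families}, we verify this property. For polytopes with at most $t$ edge directions each, with $t$ fixed, we obtain $O(n^{1+\varepsilon})$ inequalities and $O(n^{1-1/(t(d-1))})$ additional variables (Theorem~\ref{thm:general}). For trimmed cross polytopes, and for zonotopes with $O(n)$ generators in total, $O(n^{1-1/(d-1)})$ additional variables suffice, and we give a trade-off for every smaller number (Theorem~\ref{thm:special}).

In \S\ref{sec:lower}, we prove lower bounds for rotated copies of an arbitrary polytope of positive dimension (Theorem~\ref{thm:lower}). For zonotopes, they match the exponents at both ends of the trade-off for every $d$, and along all of it for $d=3$ (Corollary~\ref{cor:sharp}). We do not prove optimality for the other two classes.

\section{The natural description and Balas's formulation}\label{sec:prior}

We start from the following two results. A facet of $\D$ is called \emph{vertical} if its inequality involves $x$.

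\begin{theorem}[{\cite[Section 5]{QL3}}]\label{thm:QL}
For $n+1$ generalized cross polytopes, $\D$ has at most $2^d\binom{n+d-1}{d-1}$ vertical facets, with equality for generic data.
\end{theorem}

\begin{theorem}[\cite{Balas}]\label{thm:balas}
If $\Po_k=\{x:A^kx\le b^k\}$, then the constraints $x=\sum_{k\in N_0}x^k$ and $A^kx^k\le z_kb^k$, $z_k\ge0$, for $k\in N_0$, are a formulation of $\D$.
\end{theorem}

The obvious compromise between these descriptions saves very few variables.

\begin{example}\label{ex:groups}
Partition $n+1$ generic generalized cross polytopes into $g$ groups. Introduce one copy of $x$ for each group, and write down the facets of each group's hull. By Theorem~\ref{thm:QL}, a group with $\nu$ members contributes $\Omega(\nu^{d-1})$ inequalities, whichever members it has. The total is $\Omega(n^{d-1}/g^{d-2})$. So, in this way, $n^{1+o(1)}$ inequalities require $n^{1-o(1)}$ additional variables. \hfill$\clubsuit$
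\end{example}

We use overlapping groups, and we write only selected inequalities for each group. Different facets of $\D$ are then derived from different partitions into groups.

The closest earlier work on the number of variables is \cite{CDF}. It gives pairs of polytopes for which every polynomial-size formulation needs $\Omega(d)$ additional variables. The proof counts facets, which yields only a constant bound in our setting. Vielma \cite{V1,V2} developed methods for finding formulations without copies of $x$ for structured disjunctions.

Our construction combines Matou\v{s}ek's partition trees \cite{Mat92} with two-level hashing in the manner of Fredman, Koml\'os and Szemer\'edi \cite{FKS}. The resulting trade-off has the same form as the one between query time and space in simplex range searching \cite{Chazelle,Mat93}. A partition tree alone, however, only ensures that each single facet is derived from few groups. The number of groups in the tree is still linear, and hashing is what reduces it. Sharing resources among well-separated pieces of a polytope also underlies the bounds of Kwan, Sauermann and Zhao \cite{KSZ} on the number of inequalities for random polytopes. Our lower bounds use Yannakakis's factorization of slacks \cite{Yan} and a version of Elekes's point--line grid \cite{Elekes}.

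\section{Chambers, shared variables, and a formulation}\label{sec:construction}

Let $\Qo_1,\ldots,\Qo_\nu\subset\R^d$ be polytopes with support functions $h_j(c):=\max\{c^\top x:x\in\Qo_j\}$. In view of \eqref{eq:cayley}, we study the cone
\[
\K:=\Bigl\{(x,\zeta)\in\R^{d+\nu}:\ \zeta\ge0,\ \ x\in\textstyle\sum_{j\in[\nu]}\zeta_j\Qo_j\Bigr\}.
\]
For $\zeta\geq0$, we have $(x,\zeta)\in\K$ if and only if
\begin{equation}\label{eq:support}
c^\top x\le\sum_{j\in[\nu]}h_j(c)\,\zeta_j
\end{equation}
for all $c$ in a dense subset of $\R^d$. We first define the partition property that we need and prove a hashing lemma (Lemma~\ref{lem:hash}). We then write down a system, show that it formulates $\K$ (Proposition~\ref{prop:exact}), and count its variables and inequalities (Theorem~\ref{thm:main}).

\medskip
\noindent{\bf Chambers and divisibility.}
Let $W$ be a finite set of nonzero vectors in $\R^d$. We call $c$ \emph{$W$-generic} if $w^\top c\ne0$ for all $w\in W$. Its \emph{chamber} is
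\[
\Gamma(W,c):=\{c'\in\R^d:\ (w^\top c')(w^\top c)\ge0\text{ for all }w\in W\}.
\]
There are at most $(|W|+1)^d$ chambers. We say that $W$ \emph{settles} $Y\subset[\nu]$ at $c$ if every $h_j$, $j\in Y$, is linear on $\Gamma(W,c)$. This remains true when $W$ is enlarged, provided that $c$ remains generic.

For $C\ge1$ and $0<\gamma<1$, the family $\Qo_1,\ldots,\Qo_\nu$ is \emph{$(C,\gamma)$-divisible} if the following hold.
\begin{enumerate}[label=(D\arabic*)]
\item For every $j$, there is a set $V_j$ of at most $C$ vectors that settles $\{j\}$ at every $V_j$-generic $c$.
\item For every nonempty $Y\subset[\nu]$ and every integer $r\ge1$, there are a partition of $Y$ into at most $r$ parts, each of size at most $\max\{1,C|Y|/r\}$, and a set $W$ of at most $Cr$ vectors, such that, at every $W$-generic $c$, $W$ settles all but at most $Cr^{1-\gamma}$ parts.
\end{enumerate}

\begin{lemma}\label{lem:hash}
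Fix $C\geq 1$. For integers $r\ge3$ and $1\le\kappa\le r$, there is a set $\Pi$ of primes, with sum at most $(\log r)^{O(1)}$, that has the following property. Let $\mathcal S$ be a family of at most $(Cr+1)^d$ subsets of $[r]$, each of size at most $\kappa$. Then there is a map $\beta:[r]\to[\kappa]$ such that, for every $S\in\mathcal S$ and $i\in[\kappa]$, the elements of $S\cap\beta^{-1}(i)$ are pairwise incongruent modulo some $p\in\Pi$.
\end{lemma}

\begin{proof}
Let $\tau=O(\log r)$ be the least integer with $\tau!>r(Cr+1)^d$, and let $\Pi$ consist of the first $\lceil\tau^2\log_2r\rceil$ primes. Choose $\beta$ uniformly at random. For given $S$ and $i$, the probability that $|S\cap\beta^{-1}(i)|\ge\tau$ is at most $\binom\kappa\tau\kappa^{-\tau}\le1/\tau!$. By the union bound, for some $\beta$ all of these sets have fewer than $\tau$ elements.

The product of the positive differences within such a set is less than $r^{\tau^2}$. It therefore has fewer than $\tau^2\log_2r$ prime divisors, and some $p\in\Pi$ does not divide it.
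\end{proof}

\noindent{\bf The tree.}
Suppose that the family is $(C,\gamma)$-divisible. Let $r\geq3$ be an integer with
\[
B:=r/C\ge2\qquad\text{and}\qquad\kappa:=\lceil Cr^{1-\gamma}\rceil\le r,
\]
and let $L\ge0$ be an integer. We build a tree of depth $L$ with root $[\nu]$. The children of a node $Y$ of depth less than $L$ are the nonempty parts given by (D2), numbered $1,2,\ldots$\,. We write $W_Y$ for the accompanying set of vectors. Nodes of different depths are regarded as different, even if they are equal as sets. Every leaf has at most $\max\{1,\nu/B^L\}$ elements.

Let $S_Y(c)\subset[r]$ consist of the numbers of the children of $Y$ that $W_Y$ does not settle at $c$. This set has at most $\kappa$ elements, and it depends only on the chamber $\Gamma(W_Y,c)$. We apply Lemma~\ref{lem:hash} to the family of the sets $S_Y(c)$, and we call the resulting map $\beta_Y$. The set $\Pi$ is the same for all nodes, and we put $\lambda:=\sum_{p\in\Pi}p$.

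\medskip
\noindent{\bf The groups.}
A \emph{label} is a triple $(i,p,e)$ with $i\in[\kappa]$, $p\in\Pi$ and $e\in\{0,\ldots,p-1\}$. There are $\kappa\lambda$ labels. Child number $u$ of $Y$ \emph{matches} $(i,p,e)$ if $\beta_Y(u)=i$ and $u\equiv e\pmod p$.

A \emph{word} is a sequence $\omega=\omega_1\cdots\omega_\ell$ of $\ell\le L$ labels. Its \emph{group} is
\[
G_\omega:=\{j\in[\nu]:\text{for all }\ell'\in[\ell],\text{ the node of depth }\ell'\text{ containing }j\text{ matches }\omega_{\ell'}\}.
\]
The empty word has group $[\nu]$. Note that a group typically draws its members from many different nodes of each depth.

For a map $\pi:[\kappa]\to\Pi$, let $\Lambda(\pi)$ be the set of all labels of the form $(i,\pi(i),e)$. Every node other than the root matches exactly one label of $\Lambda(\pi)$. Hence, for every word $\omega$ of length less than $L$ and every $\pi$,
\begin{equation}\label{eq:partition}
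G_\omega\text{ is the disjoint union of the groups }G_{\omega\theta},\text{ for }\theta\in\Lambda(\pi).
\end{equation}

Let $\omega$ be a word of length $\ell$, and let $Y$ be a node of depth $\ell$. The pair $(\omega,Y)$ is \emph{admissible} if, for every $\ell'\in[\ell]$, the node of depth $\ell'$ on the path from the root to $Y$ either matches $\omega_{\ell'}$ or is child number $1$ of its parent.

\medskip
\noindent{\bf The system.}
For a node $Y$, let $U_Y$ be the union of the sets $W_{Y'}$ over the proper ancestors $Y'$ of $Y$. For a leaf $Y$, let $\bar U_Y$ consist of $U_Y$, the vectors of $V_j$ for all $j\in Y$, and the standard unit vectors of $\R^d$. Let $A_Y$ be the set of vectors of length one that are orthogonal to some $d-1$ linearly independent members of $\bar U_Y$.

We introduce a vector $x^\omega\in\R^d$ of additional variables for every nonempty word $\omega$. For the empty word, $x^\omega$ means $x$. The system consists of $\zeta\ge0$ and
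\begin{align}
x^\omega&=\sum_{\theta\in\Lambda(\pi)}x^{\omega\theta}
&&\text{for }|\omega|<L,\ \ \pi:[\kappa]\to\Pi,\label{eq:link}\\
\alpha^\top x^\omega&\le\sum_{j\in G_\omega}h_j(\alpha)\,\zeta_j
&&\text{for }(\omega,Y)\text{ admissible},\ |\omega|=L,\ \alpha\in A_Y.\label{eq:cut}
\end{align}

\begin{proposition}\label{prop:exact}
This system is a formulation of $\K$.
\end{proposition}

\begin{proof}
Suppose first that $\zeta\ge0$ and $x=\sum_j\zeta_jq^j$, with $q^j\in\Qo_j$. Set $x^\omega:=\sum_{j\in G_\omega}\zeta_jq^j$. Then \eqref{eq:link} follows from \eqref{eq:partition}, and \eqref{eq:cut} follows from the definition of $h_j$.

Conversely, take a solution of the system. Let $c$ be $\bar U_Y$-generic for every leaf $Y$. Such vectors are dense, so it suffices to prove \eqref{eq:support} for $c$. We prove the following statement by downward induction on $|\omega|$:
\begin{quote}
If $(\omega,Y)$ is admissible and $U_Y$ settles $G_\omega\setminus Y$ at $c$, then
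\begin{equation}\label{eq:claim}
c^\top x^\omega\le\sum_{j\in G_\omega}h_j(c)\,\zeta_j .
\end{equation}
\end{quote}
For the empty word and the root, the hypothesis is vacuous, and \eqref{eq:claim} is \eqref{eq:support}.

\emph{Leaves.} Let $|\omega|=L$. By the hypothesis and (D1), every $h_j$, $j\in G_\omega$, is linear on $\Gamma:=\Gamma(\bar U_Y,c)$. This cone is pointed, because $\bar U_Y$ contains the standard unit vectors. Hence its extreme rays are generated by members of $A_Y$, and we can write $c=\sum_{\alpha\in A_Y\cap\Gamma}\rho_\alpha\alpha$ with $\rho\ge0$. Linearity gives $h_j(c)=\sum_\alpha\rho_\alpha h_j(\alpha)$ for $j\in G_\omega$. So the combination of the inequalities \eqref{eq:cut} with multipliers $\rho_\alpha$ is \eqref{eq:claim}.

\emph{Inner nodes.} Let $|\omega|<L$. By the choice of $\beta_Y$, we can select $\pi(i)\in\Pi$, for each $i\in[\kappa]$, so that each label of $\Lambda(\pi)$ is matched by at most one child of $Y$ whose number is in $S_Y(c)$. For $\theta\in\Lambda(\pi)$, let $Y_\theta$ be that child if it exists, and child number $1$ otherwise. Then $(\omega\theta,Y_\theta)$ is admissible.

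Consider $j\in G_{\omega\theta}\setminus Y_\theta$. If $j\notin Y$, then $j\in G_\omega\setminus Y$, so $U_Y$ settles $\{j\}$ at $c$. If $j\in Y$, then $j$ lies in a child of $Y$ that matches $\theta$ and differs from $Y_\theta$. The number of this child is not in $S_Y(c)$, so $W_Y$ settles $\{j\}$ at $c$. Therefore $U_{Y_\theta}=U_Y\cup W_Y$ settles $G_{\omega\theta}\setminus Y_\theta$ at $c$.

By induction, \eqref{eq:claim} holds for each word $\omega\theta$, $\theta\in\Lambda(\pi)$. Adding these inequalities, and using \eqref{eq:partition} and \eqref{eq:link}, gives \eqref{eq:claim} for $\omega$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $C\ge1$, $0<\gamma<1$ and $\varepsilon>0$. For every $(C,\gamma)$-divisible family of $\nu$ polytopes in $\R^d$ and every integer $m\ge1$, the cone $\K$ has a formulation with at most $m$ additional variables and
\[
O\Bigl(\nu^{1+\varepsilon}+\nu^{d-1}\,m^{-\frac{d-2}{1-\gamma}+\varepsilon}\Bigr)
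\]
inequalities. In particular, $\lceil\nu^{1-\gamma}\rceil$ additional variables and $O(\nu^{1+\varepsilon})$ inequalities suffice.
\end{theorem}

\begin{proof}
Fix $0<\delta<1/2$, small in terms of $\varepsilon$, $\gamma$ and $d$. Because $|\Pi|\le\lambda\le(\log r)^{O(1)}$, we can fix $r$ so large that
\[
\kappa\lambda\le B^{1-\gamma+\delta}\qquad\text{and}\qquad r|\Pi|+\kappa\lambda\le B^{1+\delta}.
\]
Let $L$ be the largest positive integer for which $b:=B^L$ satisfies
\[
b\le\nu\qquad\text{and}\qquad 2d\,b^{1-\gamma+\delta}\le m.
\]
If there is none, let $L:=0$ and $b:=1$.

\emph{Variables.} The number of additional variables is $d\sum_{\ell=1}^L(\kappa\lambda)^\ell$. This is zero if $L=0$, and at most $2d\,b^{1-\gamma+\delta}\le m$ otherwise.

\emph{Inequalities.} Each child matches $|\Pi|$ labels. So an admissible pair has at most $r|\Pi|+\kappa\lambda$ admissible extensions by one level, and there are at most $b^{1+\delta}$ admissible pairs of depth $L$. For a leaf $Y$,
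\[
|\bar U_Y|\le CrL+C\nu/b+d=O\bigl((L+1)\,\nu/b\bigr),
\qquad |A_Y|\le2\,|\bar U_Y|^{d-1}.
\]
Because $(L+1)^{d-1}=O(b^\delta)$, the number of inequalities is
\[
\nu+O\bigl(\nu^{d-1}\,b^{-(d-2-2\delta)}\bigr).
\]
By the choice of $L$, either $b=\Omega(\nu)$ or $b=\Omega(m^{1/(1-\gamma+\delta)})$. For sufficiently small $\delta$, these two cases give the two terms of the bound.
\end{proof}

\section{Zonotopes, cross polytopes, and general polytopes}\label{sec:families}

We derive divisibility from the simplicial partition theorem. A hyperplane \emph{crosses} a relatively open simplex, of any dimension, if it meets the simplex without containing it.

\begin{theorem}[\cite{Mat92}]\label{thm:mat}
Fix $D\ge2$. For every set of $\nu$ points in $\R^D$ and every integer $2\le\sigma<\nu$, the set can be partitioned into classes of size at least $\sigma$ and less than $2\sigma$, each contained in a relatively open simplex, so that every hyperplane crosses $O((\nu/\sigma)^{1-1/D})$ of these simplices.
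\end{theorem}

We use it in the following form. A hyperplane \emph{cuts} a set if the set has points strictly on both sides of it.

\begin{lemma}\label{lem:partition}
There is a constant $A$, depending only on $d$, with the following property. For every integer $r\geq1$, every list of $\nu$ points in $\R^{d-1}$, with repetitions allowed, can be partitioned into at most $r$ parts of size at most $\max\{1,A\nu/r\}$, each enclosed in a polytope with at most $A$ vertices, so that every hyperplane cuts at most $Ar^{1-1/(d-1)}$ of these polytopes.
\end{lemma}

\begin{proof}
If $r=1$, use a single simplex. If $\nu\le r$, use singletons. Otherwise, suppose first that the points are distinct. Apply Theorem~\ref{thm:mat} with $\sigma:=\lceil\nu/r\rceil$, and intersect the closures of the simplices with a cube that contains the points in its interior.

If there are repetitions, do this for a sequence of perturbations tending to zero, always with the same cube. Pass to a subsequence along which the partition is constant and the vertices of the enclosing polytopes converge. A hyperplane that cuts a limit polytope eventually cuts the polytopes converging to it, so the bound persists.
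\end{proof}

\begin{proposition}\label{prop:edges}
Fix $t\ge1$. Every family of polytopes in $\R^d$ with at most $t$ edge directions each is $(C,1/(t(d-1)))$-divisible, for some $C$ depending only on $d$ and $t$.
\end{proposition}

\begin{proof}
For each $j$, choose nonzero vectors $g^j_1,\ldots,g^j_t$ such that every edge of $\Qo_j$ is parallel to one of them. Suppose that none of these vectors is orthogonal to an interior point of a chamber. Then every objective in that interior has a unique maximizer on $\Qo_j$. The maximizer is constant there, by connectedness, so $h_j$ is linear on the chamber. In particular, (D1) holds with $V_j:=\{g^j_1,\ldots,g^j_t\}$.

For (D2), choose a linear functional that vanishes at none of the $g^j_i$. Rescale these vectors so that they lie in the affine hyperplane $E$ on which the functional equals $1$, and identify $E$ with $\R^{d-1}$. Let $\rho:=\lfloor r^{1/t}\rfloor\ge r^{1/t}/2$. We partition $Y$ in $t$ rounds. In round $i$, we apply Lemma~\ref{lem:partition}, with parameter $\rho$, to the points $g^j_i$ of each current part. This gives at most $\rho^t\le r$ final parts, each of size at most $\max\{1,(A/\rho)^t|Y|\}$. Let $W\subset E$ consist of the $O(r)$ vertices of all enclosing polytopes, from all rounds.

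Let $c$ be $W$-generic. If $c^\perp$ does not cut an enclosing polytope, then every interior point of $\Gamma(W,c)$, viewed as a linear function, has a constant nonzero sign on that polytope. So, by the first paragraph, $W$ settles a final part unless $c^\perp$ cuts one of the $t$ enclosing polytopes associated with it. At most $\rho^{i-1}A\rho^{1-1/(d-1)}$ polytopes of round $i$ are cut, and each is associated with at most $\rho^{t-i}$ final parts. Therefore, at most
\[
tA\rho^{\,t-1/(d-1)}\le tA\,r^{1-1/(t(d-1))}
\]
parts are not settled.
\end{proof}

For cross polytopes, the logarithmic coordinates of \cite[Section 5]{QL3} allow a single round to handle all edge directions.

\begin{proposition}\label{prop:cross}
Every family of trimmed cross polytopes in $\R^d$ is $(C,1/(d-1))$-divisible, for some $C$ depending only on $d$.
\end{proposition}

\begin{proof}
Consider a trimmed cross polytope with data $\bm a,o,l,u$, and let $\bar x$ be the point of the box that is nearest to $o$. For $x$ in the box, $|x_i-o_i|=|x_i-\bar x_i|+|\bar x_i-o_i|$. So maximizing $c^\top x$ is a continuous knapsack problem. It is solved by starting at $\bar x$ and moving each coordinate as far as possible in the direction of the sign of $c_i$, in decreasing order of $|c_i|/\bm a_i$. Hence the support function is linear on any chamber in whose interior these signs and this order are constant.

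Let $\bm a^j$ be the coefficient vector of $\Qo_j$. For a nonempty $X\subset[\nu]$ and $i<i'$, let $J_{ii'}(X)$ be the smallest interval containing the ratios $\bm a^j_i/\bm a^j_{i'}$, for $j\in X$. Let $W(X)$ consist of the standard unit vectors of $\R^d$ and the vectors $\mathbf e_i\pm\eta\,\mathbf e_{i'}$, for $i<i'$ and each endpoint $\eta$ of $J_{ii'}(X)$.

In the interior of a chamber of $W(X)$, the signs of the $c_i$ are constant, and so are the signs of the numbers $|c_i|-\eta|c_{i'}|$. So $W(X)$ settles $X$ at a generic $c$, unless some ratio $|c_i/c_{i'}|$ lies in the interior of $J_{ii'}(X)$. For singletons, this gives (D1).

For (D2), define $w^j_i:=\log(\bm a^j_i/\bm a^j_d)$. Because $w^j_d=0$, we may regard $w^j$ as a point of $\R^{d-1}$. Apply Lemma~\ref{lem:partition} to the points $w^j$, $j\in Y$, and let $W$ be the union of the sets $W(X)$ over the parts $X$. If a part is not settled at $c$, then its enclosing polytope is cut by one of the $\binom d2$ hyperplanes
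\[
\{w:\ w_i-w_{i'}=\log|c_i/c_{i'}|\}.
\]
This happens for at most $\binom d2Ar^{1-1/(d-1)}$ parts.
\end{proof}

\begin{theorem}\label{thm:general}
Fix $d\ge3$, $t\ge1$ and $\varepsilon>0$. If each of $\Po_0,\ldots,\Po_n\subset\R^d$ has at most $t$ edge directions, then $\D$ has a formulation with $O(n^{1+\varepsilon})$ inequalities and $O(n^{1-1/(t(d-1))})$ additional variables.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:edges} and Theorem~\ref{thm:main} to $\Po_0,\ldots,\Po_n$, substitute $(z_0,\ldots,z_n)$ for $\zeta$, and use \eqref{eq:cayley}.
\end{proof}

\begin{theorem}\label{thm:special}
Fix $d\ge3$ and $\varepsilon>0$. Suppose that $\Po_0,\ldots,\Po_n\subset\R^d$ are either
\begin{enumerate}[label=(\alph*)]
\item trimmed cross polytopes, in which case $\nu:=n+1$; or
\item zonotopes with $\nu\ge n+1$ generators in total.
\end{enumerate}
Then, for every integer $m\ge1$, $\D$ has a formulation with at most $m$ additional variables and
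\[
O\Bigl(\nu^{1+\varepsilon}+\frac{\nu^{d-1}}{m^{d-1-\varepsilon}}\Bigr)
\]
inequalities. In particular, $\lceil\nu^{1-1/(d-1)}\rceil$ additional variables and $O(\nu^{1+\varepsilon})$ inequalities suffice.
\end{theorem}

\begin{proof}
For $\gamma=1/(d-1)$, we have $(d-2)/(1-\gamma)=d-1$. In case (a), apply Proposition~\ref{prop:cross} and Theorem~\ref{thm:main} to the $\Po_k$, as in the previous proof.

In case (b), let the $\Qo_j$ be the generators, and apply Proposition~\ref{prop:edges} with $t=1$. In the formulation of Theorem~\ref{thm:main}, substitute $z_k$ for $\zeta_j$ whenever $\Qo_j$ is a generator of $\Po_k$. Then $\sum_j\zeta_j\Qo_j=\sum_kz_k\Po_k$, and \eqref{eq:cayley} applies.
\end{proof}

\section{Sign patterns and lower bounds}\label{sec:lower}

We now allow arbitrary formulations. We first show that a formulation with few additional variables yields a low-dimensional space of functions with prescribed signs on a point set (Lemma~\ref{lem:signs}). We then take the point set to be a grid (Theorem~\ref{thm:lower}).

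Throughout this section, $e:=d-2\ge1$ and $\mu:=m+d$. We write points of $\R^{d-1}$ as $(u,y)\in\R^e\times\R$. A \emph{test function} is an affine function of the form $\ell(u,y)=y-\xi^\top u-\beta$, and $\xi$ is its \emph{slope}.

\begin{lemma}\label{lem:signs}
Let $\Po\subset\R^d$ be a polytope of positive dimension. Let $Z\subset\R^{d-1}$ have at most $n+1$ points, and let $\mathcal L$ be a finite set of test functions with no zeros on $Z$. There are $n+1$ rotated copies of $\Po$ for which every formulation of $\D$, with $s$ inequalities and at most $m$ additional variables, yields functions $f_1,\ldots,f_s:Z\to\R$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Their span has dimension at most $\mu$.
\item For each $\ell\in\mathcal L$, there is a set $I(\ell)$ of at most $\mu$ indices such that $f_i\,\ell\ge0$ on $Z$ for all $i\in I(\ell)$, and, at each point of $Z$ where $\ell>0$, some $f_i$ with $i\in I(\ell)$ is positive.
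\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The polytopes.} Take an edge $[v^-,v^+]$ of $\Po$ and a unit vector whose set of maximizers on $\Po$ is this edge. Choose orthonormal coordinates in which this vector is $\mathbf e_d$ and $v^+-v^-$ is a positive multiple of $\mathbf e_1$. For $\delta>0$, $k=(u,y)\in Z$ and $\ell\in\mathcal L$, define
\[
g^k:=(1,\ \delta u,\ \delta^2y),\qquad c^\ell:=(-\delta^2\beta,\ -\delta\xi,\ 1),
\]
so that $(c^\ell)^\top g^k=\delta^2\ell(k)$. Let $R_k$ be a rotation taking $\mathbf e_1$ to $g^k/\|g^k\|$, chosen to tend to the identity as $\delta\to0$.

Identify $Z$ with a subset of $N_0$. For $k\in Z$, set $\Po_k:=R_k\Po$ and $v_k^\pm:=R_kv^\pm$. Set $\Po_k:=\Po$ for the remaining indices. As $\delta\to0$, each $R_k^\top c^\ell$ tends to $\mathbf e_d$. So we can fix $\delta$ such that, for all $k\in Z$ and $\ell\in\mathcal L$, the unique maximizer of $c^\ell$ on $\Po_k$ is $v_k^+$ if $\ell(k)>0$, and $v_k^-$ if $\ell(k)<0$.

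\emph{The functions.} Given a formulation, let $\sigma_1,\ldots,\sigma_s$ be the slack functions of its inequalities. For $k\in Z$, fix solutions $\hat v_k^\pm$ that project to $(v_k^\pm,\mathbf e_k)$, and define
\[
f_i(k):=\sigma_i(\hat v_k^-)-\sigma_i(\hat v_k^+).
\]
This is a linear function of $\hat v_k^--\hat v_k^+$. The $z$-coordinates of that vector are zero, and it has at most $\mu$ other coordinates. This proves (i).

For $\ell\in\mathcal L$, let $\sigma$ be the slack function of the inequality
\[
(c^\ell)^\top x\le\sum_{k\in N_0}z_k\max_{v\in\Po_k}(c^\ell)^\top v.
\]
The inequality is valid for $\D$, and it is tight at some point of $\D$. By the affine form of Farkas's lemma, there is $\rho\ge0$ with $\sigma=\sum_i\rho_i\sigma_i$ on the solution set of the formulation.

Suppose that $\rho_i>0$. If $\ell(k)>0$, then $\sigma(\hat v_k^+)=0$, so $\sigma_i(\hat v_k^+)=0$ and $f_i(k)\ge0$. Likewise, $\ell(k)<0$ implies $f_i(k)\le0$. Moreover,
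\[
\sum_i\rho_if_i(k)=(c^\ell)^\top(v_k^+-v_k^-),
\]
which has the sign of $\ell(k)$. By (i) and Carath\'eodory's theorem for cones, this function of $k$ is a nonnegative combination of at most $\mu$ of the $f_i$ with $\rho_i>0$. Their indices form $I(\ell)$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $d\ge3$, there is $c_d>0$ with the following property. Let $\Po\subset\R^d$ be a polytope of positive dimension, and let $n\ge1$ and $m\ge0$ be integers. There are $n+1$ rotated copies of $\Po$, depending on $m$, for which every formulation of $\D$ with at most $m$ additional variables has at least
\[
c_d\,\max\left\{\frac{n^2}{(m+d)^{(d-1)/(d-2)}},\ \frac{n^{d-1}}{(m+d)^{d(d-2)}}\right\}
\]
inequalities.
\end{theorem}

\begin{proof}
It suffices to give an instance for each of the two terms. For the first term, let $q:=\lceil(2\mu)^{1/e}\rceil$. For the second, let $q:=4\mu$. In both cases, set
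\[
H:=\left\lfloor\frac{n+1}{(d-1)\,q^{d-1}}\right\rfloor .
\]
If $H=0$, then the term in question is $O(n)$. Every formulation has at least $n$ inequalities, because $z_1,\ldots,z_n$ are linearly independent on $\D$ and, by Farkas's lemma, lie in the span of the slack functions. So we may assume that $H\ge1$, and then $H=\Omega(n/q^{d-1})$.

\emph{The grid.} Let $Z:=[q]^e\times[(d-1)qH]$, which has at most $n+1$ points. For $\xi\in[H]^e$ and $\beta\in[qH]$, the zero set $F\subset Z$ of the test function $\ell_F(u,y):=y-\xi^\top u-\beta$ is called a \emph{flat}. There are $qH^{d-1}$ flats, and each has exactly one point above every $u\in[q]^e$.

We say that $F$ \emph{separates} $f:Z\to\R$ if $f\,\ell_F\ge0$ on $Z$. We apply Lemma~\ref{lem:signs} to finitely many test functions $\ell_F+\eta\psi$, specified below. Here $\psi$ is an affine function of $u$ with no zeros on $[q]^e$, and $\eta>0$ is so small that the sign of $\ell_F$ is unchanged on $Z\setminus F$. Then $F$ separates $f_i$ for every $i\in I(\ell_F+\eta\psi)$.

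\emph{The first term.} Order each flat lexicographically by $u$. For each pair $(F,k)$ with $k\in F$, choose $\psi$ to be negative at the points of $F$ before $k$, and positive at the others. This is possible because the lexicographic order on $[q]^e$ is induced by a linear function. By Lemma~\ref{lem:signs}, we can assign to $(F,k)$ one of the functions $f_i$ that is separated by $F$, is positive at $k$, and is nonpositive at the earlier points of $F$. Call the pair \emph{mixed} if this function has a negative value on $F$.

For fixed $F$, the function assigned to an unmixed pair $(F,k)$ vanishes on $F$ before $k$ and is positive at $k$. These functions are linearly independent, so there are at most $\mu\le q^e/2$ of them. Hence at least half of all $(qH)^{d-1}$ pairs are mixed.

We now bound the number of mixed pairs assigned to one function $f$. Such a pair $(F,k)$ is determined by $f$ and the slope $\xi$ of $F$. Indeed, $k$ is the lexicographically first minimizer of $y-\xi^\top u$ among the points where $f>0$, and $k$ and $\xi$ determine $F$. So it suffices to bound the set $\Xi\subset[H]^e$ of the slopes of these pairs.

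Let $\xi\in\Xi$. Its flat contains points $(u,y)$ and $(u',y')$ with $f(u,y)>0>f(u',y')$. Then $u\neq u'$ and $y-y'=\xi^\top(u-u')$. Every $\xi'\in\Xi$ is the slope of a flat separating $f$, so $y-y'\ge(\xi')^\top(u-u')$. Therefore,
\[
(\xi'-\xi)^\top(u-u')\le0\qquad\text{for all }\xi'\in\Xi .
\]
Choosing $i$ with $u_i\ne u'_i$, we see that $\xi$ is the first or the last member of $\Xi$ on its line parallel to the $i$-th axis. Hence $|\Xi|\le2eH^{e-1}$, and
\[
s\ \ge\ \frac{(qH)^{d-1}}{4eH^{e-1}}\ =\ \frac{q^{d-1}H^2}{4e}\ =\ \Omega\Bigl(\frac{n^2}{q^{d-1}}\Bigr)\ =\ \Omega\Bigl(\frac{n^2}{\mu^{(d-1)/(d-2)}}\Bigr).
\]

\emph{The second term.} Divide each flat $F$ into $q^{e-1}$ \emph{rows} by fixing $u_2,\ldots,u_e$. For $\tau\in[q]$, use $\psi:=u_1-\tau+\frac12$. To $\tau$ and each row, assign a function $f_i$, with $i\in I(\ell_F+\eta\psi)$, that is positive at the point of the row with $u_1=\tau$. It is nonpositive at the points of $F$ with $u_1<\tau$ and nonnegative at the other points of $F$.

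By linear independence, as above, for each row there are at most $\mu=q/4$ values of $\tau$ whose function has no negative value on that row. So, for some $\tau$, at least $\frac34q^{e-1}$ rows have a negative value of their assigned function. Because $|I(\ell_F+\eta\psi)|\le\mu$, one function $f$ is assigned to more than $q^{e-2}$ of these rows. In each of them, a point with $f<0$ precedes a point with $f>0$.

Let $F'\neq F$ be another flat separating $f$, with slope $\xi'$, and let $\xi$ be the slope of $F$. The difference $\varphi:=\ell_{F'}-\ell_F$ is a nonzero affine function of $u$, and $f\varphi\ge0$ on $F$. So the coefficient $\xi_1-\xi_1'$ of $u_1$ in $\varphi$ is nonnegative. If it were zero, then $\varphi$ would be constant on rows, and it would vanish on more than $q^{e-2}$ of them. This is impossible, because a nonzero affine function has at most $q^{e-2}$ zeros in $[q]^{e-1}$. (For $e=1$, it is a constant and has none.) Therefore $\xi_1'<\xi_1$.

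Thus $F$ is the unique flat separating $f$ whose slope has the largest first coordinate. Different flats consequently yield different functions, and
\[
s\ \ge\ qH^{d-1}\ =\ \Omega\Bigl(\frac{n^{d-1}}{q^{(d-1)^2-1}}\Bigr)\ =\ \Omega\Bigl(\frac{n^{d-1}}{\mu^{d(d-2)}}\Bigr).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $d\ge3$, $t\ge1$ and $\varepsilon>0$. Let $s(n,m)$ be the least $s$ such that, for all choices of $n+1$ zonotopes in $\R^d$ with at most $t$ generators each, $\D$ has a formulation with at most $s$ inequalities and at most $m$ additional variables.
\begin{enumerate}
\item If $m\ge n^{1-1/(d-1)}$, then $s(n,m)=O(n^{1+\varepsilon})$.
\item If $0<\delta\le1-1/(d-1)$ and $m\le n^{1-1/(d-1)-\delta}$, then $s(n,m)=\Omega(n^{1+\delta(d-1)/(d-2)})$.
\item If $m=n^{o(1)}$, then $s(n,m)=n^{d-1-o(1)}$.
\item If $d=3$ and $1\le m\le\sqrt n$, then $s(n,m)$ is $\Omega(n^2/m^2)$ and $O(n^2/m^{2-\varepsilon})$.
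\end{enumerate}
If $t\ge d$, then the lower bounds already hold for rotated unit cubes.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:special}(b), applied with $\varepsilon/2$ in the last statement. The lower bounds follow from Theorem~\ref{thm:lower}, with $\Po$ a segment or a unit cube.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} applies to rotated cross polytopes, but it gives no lower bound for the axis-parallel ones of Theorem~\ref{thm:special}(a). We also leave open the exact trade-off for zonotopes at intermediate values of $m$ when $d\ge4$, and whether the exponent in Theorem~\ref{thm:general} must depend on $t$. Finally, our upper bounds count variables and inequalities. The inequalities \eqref{eq:cut} can involve many indicator variables and the constants are large, so we make no claim about the number of nonzero coefficients or about computational performance.
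\end{remark}

\end{document}
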